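\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage{amssymb,booktabs,natbib,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\D}{\mathbf{D}}
\newcommand{\nrm}[1]{\|#1\|_{\infty}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\SPoA}{\mathrm{SPoA}}

\begin{document}

\title{Breaking the $2^k$ barrier in sequential scheduling games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a sequential scheduling game, $n$ selfish jobs take turns choosing among $m$ unrelated machines. A job with \emph{$k$-lookahead} anticipates the reactions of the next $k$ jobs. Chen and Xu proved that the sequential price of anarchy (SPoA) of this game is $O(2^k\min\{mk,n\})$. The base $2$ is inherited from the best known bound for perfectly rational players, which is $2^n$.

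We lower the base. For every way of breaking ties, we prove $\SPoA=O(1.62^k\min\{m,n\})$ under $k$-lookahead and $\SPoA=O(1.62^n)$ under perfect rationality. On two machines the base drops to $\sqrt2$, up to a polynomial factor. Under worst-case tie-breaking and with an unrestricted number of jobs, we also show that the SPoA is exactly $m$ for $k=1$ and at least $m\,2^{\lfloor k/38\rfloor}$ for every $k$ and $m\ge2$. In that setting, both the factor $m$ and an exponential dependence on $k$ are therefore necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Players who reason further ahead can reach worse outcomes. \citet{ChenXu} called this the \emph{curse of rationality} and studied it in machine scheduling. Their general upper bound allows the loss of efficiency to double with every additional step of foresight. We show that such doubling cannot be sustained, however many machines there are.

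\paragraph{Sequential scheduling game and lookahead.}
Jobs $1,\dots,n$ select machines in this order. Job $j$ adds $p_{i,j}$ to the load of machine $i$ if it selects that machine, and it pays the final load of its machine. Perfectly rational jobs play a \emph{subgame-perfect equilibrium} (SPE). A job with \emph{$k$-lookahead} solves the shorter game that stops after its $k$-th successor and makes the first move of that game. Thus $k=0$ is the online greedy algorithm, and $k=n-1$ covers perfect rationality. The \emph{sequential price of anarchy} (SPoA) is the worst ratio between the resulting makespan and the optimal one.

\paragraph{Price of anarchy and the base 2.}
For $m$ machines, the main theorem of \citet{ChenXu} gives $\SPoA=O(2^k\min\{mk,n\})$. The exponential factor comes from an argument of \citet{PST}. Suppose that the successors of a job can raise the makespan by at most $\Delta$, and that the job needs time $p$ on its fastest machine. It may accept a load of $\Delta+p$ above the current makespan in order to avoid that machine, after which its successors may add another $\Delta$. So the argument branches at each job into two subgames: the one that is played, and the one that the job wants to avoid. It treats these subgames as unrelated, although they consist of the same jobs with the same processing times.

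\paragraph{Our contributions.}
We attach an interval of loads to each subgame in this branching, and we discard subgames until the intervals at each depth are disjoint. A surviving subgame can then be identified in two ways. One lists the deviations from equilibrium that lead to it. The other lists the jobs that were placed on one suitable machine. The first list is short when deviations are rare, and the second is short when they are frequent. Our results are the following (see Table~\ref{tab:results}).
\begin{enumerate}
\item As a first step, Section~\ref{sec:one} shows that the SPoA under $1$-lookahead is exactly $m$, for worst-case tie-breaking and unrestricted $n$. The exact value was known for $m=2$.
\item Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:k}, is
\[
\SPoA=O\big(1.62^k\min\{m,n\}\big)
\]
under $k$-lookahead, for every way of breaking ties. It also improves the bound $2^n$ of \citet{BFMM} for perfectly rational players to $O(1.62^n)$. The hidden constant is absolute but large, so the gain is asymptotic in $k$. For two machines we obtain $O(k^22^{k/2})$ with a small explicit constant.
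\item Section~\ref{sec:lower} shows that the main bound has the right form. For worst-case tie-breaking and unrestricted $n$, we have $\SPoA\ge m\,2^{\lfloor k/38\rfloor}$ for all $m\ge2$.
\end{enumerate}

\citet{ChenXu} also state a bound of $O(k^2)$ for two machines. They derive it from a linear estimate for perfectly rational players that they quote from \citet{CGMMP}. Section~\ref{sec:lower} shows that both statements fail under worst-case tie-breaking. That construction uses ties, and it does not decide whether the two statements hold for games without ties.

\begin{table}[tb]
\centering
\caption{Bounds on the SPoA under worst-case tie-breaking. The exact value and the lower bound allow any number of jobs. The entry $\dagger$ is the general bound of \citet{ChenXu} with $m=2$; their $O(k^2)$ bound is discussed in the text.}
\label{tab:results}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\toprule
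 & Earlier work & This paper\\
\midrule
$1$-lookahead, $m$ machines & $O(m)$ & exactly $m$\\
$k$-lookahead, $m$ machines & $O(2^k\min\{mk,n\})$ & $O(1.62^k\min\{m,n\})$\\
Perfect rationality, $m$ machines & $2^n$ & $O(1.62^n)$\\
$k$-lookahead, $2$ machines & $O(k2^k)^{\dagger}$ & $O(k^22^{k/2})$\\
\midrule
$k$-lookahead, lower bound & & $m\,2^{\lfloor k/38\rfloor}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Further related work.}
\citet{PST} introduced the SPoA and placed it between $\Omega(n)$ and $O(m2^n)$ for unrelated machines. \citet{BFMM} narrowed the range to $2^{\Omega(\sqrt n)}$ and $2^n$. \citet{HY} studied identical machines and gave a lower bound of $3$ for two unrelated machines, which \citet{CGMMP} raised to $\Omega(n)$. The greedy case has ratio $m$ \citep{AAFPW}. For lookahead in other games, see \citet{MTV} and \citet{GS}; the latter paper examines the effect of ties.

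We borrow several ideas from this literature. Comparing a job's choice with its fastest machine, for arbitrary initial loads, is due to \citet{PST}. Summing the increase of the makespan over lookahead windows is due to \citet{ChenXu}, and our potential in Section~\ref{sec:one} extends the one in their two-machine proof. Our lower bound, like that of \citet{CGMMP}, uses jobs with one zero processing time and lets tie-breaking depend on the history.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Sequential scheduling game on unrelated machines.}
Write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The jobs are $N=[n]$, the machines are $M=[m]$ with $m\ge2$, and the processing times $p_{i,j}$ are nonnegative reals. A sequence $J$ of jobs and an initial load vector $\D=(D_1,\dots,D_m)$ define a game of perfect information. The jobs of $J$ choose machines in order, and each pays the final load of its machine, including the initial load. An SPE prescribes a machine after every history, in such a way that each choice minimizes the mover's cost given the later prescriptions. Ties may be broken in any way, possibly depending on the history.

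\paragraph{Players with k-lookahead.}
Let $\D(j)$ be the load vector after $j$ jobs have chosen, with $\D(0)=\mathbf 0$. The \emph{window} of job $j$ is $W_j=[j:\min\{j+k,n\}]$. Under $k$-lookahead, job $j$ makes the first move of some SPE of the game with jobs $W_j$ and initial load $\D(j-1)$. Different jobs need not agree on how ties are broken.

\paragraph{Inefficiency of equilibria.}
The makespan of an outcome is $\nrm{\D(n)}$, and $OPT(N)$ is the least makespan of any assignment. The SPoA is the supremum of $\nrm{\D(n)}/OPT(N)$ over all instances with $OPT(N)>0$ and all their outcomes. In particular, it refers to worst-case tie-breaking. When a bound does not mention $n$, the number of jobs is unrestricted.

\paragraph{Additional notation.}
Let $p_j=\min_i p_{i,j}$. Fix a machine $z_j$ attaining this minimum, and call it the \emph{home} of job $j$. Put $P(J)=\sum_{j\in J}p_j$. Since $OPT(N)$ is at least $P(N)/m$ and at least $\max_jp_j$,
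\begin{equation}\label{eq:opt}
P(N)\le\min\{m,n\}\cdot OPT(N).
\end{equation}
Let $\Delta L(J)$ be the supremum of the final makespan minus $\nrm\D$, over all initial loads $\D$ and all SPEs of the perfectly rational game with jobs $J$. Under $k$-lookahead, $\D(j)$ is coordinatewise at most the final load vector of the SPE computed by job $j$. Hence $\nrm{\D(j)}\le\nrm{\D(j-1)}+\Delta L(W_j)$, and
\begin{equation}\label{eq:windows}
\nrm{\D(n)}\le\sum_{j\in N}\Delta L(W_j).
\end{equation}
On two machines we write a job as the pair $(p_{1,j},p_{2,j})$.

\section{Players with 1-lookahead on $m$ unrelated machines}\label{sec:one}

We start by extending Lemma~1 of \citet{ChenXu} from two machines to any number.

\begin{lemma}\label{lem:one}
Under $1$-lookahead, $\nrm{\D(n)}\le P(N)$.
\end{lemma}
\begin{proof}
For $j\in N$ define
\[
\Phi_j=\max\Big\{\nrm{\D(j-1)},\ \min_{i\in M}\big(D_i(j-1)+p_{i,j}\big)\Big\}.
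\]
Then $\Phi_1=p_1$, and $\Phi_n=\nrm{\D(n)}$ because the last job is greedy. It suffices to prove $\Phi_{j+1}\le\Phi_j+p_{j+1}$ for $j<n$.

Let machine $g$ attain the minimum in $\Phi_j$, and let $c$ be the cost that job $j$ anticipates on $g$. After that choice all loads would be at most $\Phi_j$, and job $j+1$ would reply greedily. So $c\le\Phi_j+p_{j+1}$. The actual choice of job $j$ has anticipated cost at most $c$, which gives $\nrm{\D(j)}\le\max\{\Phi_j,c\}$.

If $\nrm{\D(j)}\le\Phi_j$, the desired inequality is immediate. Otherwise job $j$ did not choose $g$, and $c\ge\nrm{\D(j)}>\Phi_j$. So job $j$ expected job $j+1$ to join it on $g$, and
\[
c=D_g(j-1)+p_{g,j}+p_{g,j+1}\ge D_g(j)+p_{g,j+1}.
\]
Both terms in $\Phi_{j+1}$ are then at most $c\le\Phi_j+p_{j+1}$.
\qed
\end{proof}

The next lemma turns a two-machine example into an $m$-machine example. We state it for general $k$ because it is needed again in Section~\ref{sec:lower}.

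\begin{lemma}\label{lem:repeat}
Let $Q$ be a sequence of at most $k+1$ jobs on two machines, in which one job is $(1,1)$ and every other job has a zero processing time. If some SPE of $Q$ from zero load has makespan $A$, then $\SPoA\ge mA$ under $k$-lookahead on $m$ machines.
\end{lemma}
\begin{proof}
We build $m$ rounds, so that round $i$ starts with all loads equal to $(i-1)A$. A round consists of several groups of jobs. The first group is a copy of $Q$ on machine $i$ and one other machine. The given SPE brings some machine $i^*$ to load $iA$. For each machine $i'$ whose load is then $iA-\delta$ with $\delta>0$, we add a group consisting of one job, with time $0$ on $i^*$ and time $\delta$ on $i'$. After every group we insert $k$ padding jobs with time $0$ on all machines. All unspecified times equal a number $X$ larger than the sum of the specified times.

Padding jobs change no load. The window of any other job contains the rest of its group, followed only by padding jobs. By backward induction, no job takes a time $X$ after a history in which no job has done so. Adding a constant to all loads changes no preference. Hence each copy of $Q$ may play the given SPE. Each single job is indifferent between $i^*$ and $i'$, and may choose $i'$. The final makespan is $mA$.

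On the other hand, we can put the job $(1,1)$ of round $i$ on machine $i$, and every other job on a machine where its time is $0$. This has makespan $1$.
\qed
\end{proof}

\begin{theorem}\label{thm:one}
For players with $1$-lookahead on $m\ge2$ unrelated machines, with worst-case tie-breaking and unrestricted $n$, $\SPoA=m$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:one} and \eqref{eq:opt} give the upper bound. For the lower bound, apply Lemma~\ref{lem:repeat} to the single job $(1,1)$.
\qed
\end{proof}

\section{Players with k-lookahead}\label{sec:k}

By \eqref{eq:windows}, our task is to bound $\Delta L(J)$. Fix a sequence $J$ of $s\ge1$ jobs, renumbered $1,\dots,s$, together with an initial load $\D$ and an SPE. Write $P=P(J)$. Let $Z$ consist of the homes $z_1,\dots,z_s$ and one machine that attains the equilibrium makespan. Then $|Z|\le s+1$, whatever the value of $m$.

\paragraph{Guest loads.}
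A \emph{node} of depth $t$ is a history $h=(\sigma_1,\dots,\sigma_t)\in M^t$. We write $h\cdot i$ for its extension by machine $i$. A job placed on a machine other than its home is a \emph{guest} of that machine. Put
\[
S_i(h)=\{j\le t:\sigma_j=i\ne z_j\},\qquad G_i(h)=D_i+\sum_{j\in S_i(h)}p_{i,j}.
\]
The true load of machine $i$ at $h$ lies between $G_i(h)$ and $G_i(h)+P$. Let $F_i(h)$ be the value of $G_i$ at the leaf reached from $h$ by following the SPE, and let
\[
\hi(h)=\max_{i\in Z}F_i(h).
\]
Neither $F_i$ nor $\hi$ changes along an equilibrium move.

Suppose that job $j$ moves at $h$ and the SPE prescribes machine $i$. The job then pays at least $F_i(h)$. By going home it would pay at most $F_{z_j}(h\cdot z_j)+P$. Since $z_j\in Z$, the equilibrium condition gives
\begin{equation}\label{eq:dev}
F_i(h)\le\hi(h\cdot z_j)+P.
\end{equation}

\paragraph{A pruned game tree.}
We construct a subtree $\T$ of the game tree, one depth at a time. Each node $h\in\T$ receives a number $\lo(h)$ and the interval $I(h)=(\lo(h),\hi(h)]$. We maintain three invariants:
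\begin{itemize}
\item[(I1)] $\max_{i\in Z}G_i(h)\le\lo(h)<\hi(h)$;
\item[(I2)] $\lo$ does not decrease from a node to its children;
\item[(I3)] the intervals of the nodes at any one depth are pairwise disjoint.
\end{itemize}
The root receives $\lo=\nrm\D$. If its interval is empty, then $\T$ is empty. Depth $j$ is obtained from depth $j-1$ in two steps.

\emph{Expansion.} Let $h\in\T$ have depth $j-1$, and let $i$ be the equilibrium move at $h$. Call $h$ \emph{$i$-critical}, or simply \emph{critical}, if $i\in Z\setminus\{z_j\}$ and $G_i(h)+p_{i,j}>\lo(h)$. Every $i$-critical node satisfies
\begin{equation}\label{eq:crit}
\lo(h)<G_i(h)+p_{i,j}\le F_i(h)\le\hi(h).
\end{equation}
If $h$ is not critical, it produces one candidate $h\cdot i$, with $\lo(h\cdot i)=\lo(h)$. If $h$ is critical, it produces two candidates $h\cdot i$ and $h\cdot z_j$, with
\[
\lo(h\cdot i)=F_i(h),\qquad\lo(h\cdot z_j)=\lo(h).
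\]
Every candidate satisfies (I2) and the first inequality of (I1). This follows from the definition of a critical node, from \eqref{eq:crit}, and from the fact that going home changes no guest load.

\emph{Pruning.} Discard the candidates with empty intervals. Then, one at a time, discard any candidate whose interval is contained in that of another remaining candidate. The survivors can be ordered so that both endpoints strictly increase. For each survivor after the first, replace its $\lo$ by the maximum of that number and the $\hi$ of its predecessor. The survivors form depth $j$ of $\T$, and (I1)--(I3) hold. Pruning does not change the union of the intervals.

An edge of $\T$ from an $i$-critical node $h$ to $h\cdot z_j$ is called a \emph{deviation with label $i$}. All other edges of $\T$ are \emph{equilibrium edges}. Let $C$ be the number of critical nodes of $\T$. The first lemma reduces our problem to bounding $C$.

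\begin{lemma}\label{lem:cover}
The equilibrium makespan is at most $\nrm\D+(C+1)P$.
\end{lemma}
\begin{proof}
Let $\mu_t$ be the total length of the intervals at depth $t$. By (I3), this is the length of their union. A noncritical node passes its whole interval to its candidate. The two candidates of an $i$-critical node $h$ cover all of $I(h)$ except possibly points of $(\hi(h\cdot z_j),F_i(h)]$. By \eqref{eq:dev}, this set has length at most $P$. Hence $\mu_{j-1}-\mu_j$ is at most $P$ times the number of critical nodes at depth $j-1$.

A node $h$ of depth $s$ has $\hi(h)=\max_{i\in Z}G_i(h)$, so it cannot satisfy (I1). Thus $\mu_s=0$, and therefore $\mu_0\le CP$. Finally, $Z$ contains a machine attaining the makespan, so the makespan is at most $\hi(\text{root})+P\le\nrm\D+\mu_0+P$.
\qed
\end{proof}

The next lemma provides the two ways of identifying a node.

\begin{lemma}\label{lem:codes}
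The tree $\T$ has the following properties.
\begin{itemize}
\item[(a)] An $i$-critical node $h$ is determined by $i$, its depth, and the set $S_i(h)$.
\item[(b)] For each $i$, a downward path of equilibrium edges contains at most one $i$-critical node.
\item[(c)] A downward path is determined by its first node, its length, and the sequence of labels of its deviations.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If the depth is $j-1$, these data determine the number $G_i(h)+p_{i,j}$. By \eqref{eq:crit} it lies in $I(h)$, and by (I3) it lies in no other interval of that depth.

(b) Let $h$ be $i$-critical, and let $h'$ be a later node of the path. The path passes through $h\cdot i$, so (I2) gives $\lo(h')\ge\lo(h\cdot i)\ge F_i(h)=F_i(h')$. Thus $h'$ violates \eqref{eq:crit} and is not $i$-critical.

(c) Following equilibrium edges from the first node traces a single path. If the first deviation has label $i$, it leaves from an $i$-critical node of that path, which is unique by (b). Repeat the argument from the lower end of this deviation. After the last deviation, follow equilibrium edges until the given length is reached.
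\qed
\end{proof}

We now count the nodes. Consider a path of length $\ell$ with $\alpha\ell$ deviations that uses $r$ labels throughout. Part (c) leaves $r^{\alpha\ell}$ possibilities for it. On the other hand, deviations create no guests, so one of the $r$ machines receives at most $(1-\alpha)\ell/r$ guests, and we can apply part (a) to that machine. The set of labels in use may change along a path, so the proof first cuts the path into six segments.

\begin{lemma}\label{lem:count}
Let $\lambda=1.6198$ and $B=\lceil\sqrt s\,\rceil$. Then $\T$ has at most $64\,(s+1)^{36B+7}\lambda^s$ nodes.
\end{lemma}
\begin{proof}
Take a node of depth $d$. Cut the path from the root to this node into consecutive \emph{blocks} of $B$ edges, the last block possibly shorter. There are at most $B$ blocks. The \emph{width} of a block is the number of distinct labels among its deviations.

For $r\in[6]$, let $t_r$ be the depth at which the last block of width at least $r$ ends, with $t_r=0$ if there is no such block. Put $t_7=0$, so that $0=t_7\le t_6\le\dots\le t_1\le d$. \emph{Segment $r$} is the part of the path between depths $t_{r+1}$ and $t_r$. If it is nonempty, then:
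\begin{itemize}
\item its last block has width at least $r$;
\item when $r\le5$, all its blocks have width at most $r$.
\end{itemize}
The path has no deviation after depth $t_1$.

There are at most $(s+1)^7$ choices for $d,t_1,\dots,t_6$. Fix one of them. We claim that, given the first node of segment $r$, the number of possibilities for that segment is at most
\begin{equation}\label{eq:segment}
2\,(s+1)^{6B}\lambda^{\ell},\qquad\text{where }\ell=t_r-t_{r+1}.
\end{equation}
The lemma follows by multiplying these bounds for $r=6,5,\dots,1$, because the lengths sum to at most $s$ and the rest of the path is then determined.

To prove the claim, assume $\ell>0$. We use the thresholds $\alpha_r$ of Table~\ref{tab:alpha} and put $\rho_r=(1-\alpha_r)/r$. Let $H(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$. Recall the standard bound that, for $0<\rho\le1/2$, an $\ell$-element set has at most $2^{H(\rho)\ell}$ subsets of size at most $\rho\ell$.

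\begin{table}[ht]
\centering
\caption{Thresholds for Lemma~\ref{lem:count}. The last two rows are rounded up, and all their entries are at most $\lambda$.}
\label{tab:alpha}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|cccccc}
\toprule
$r$ & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$\alpha_r$ & $1$ & $2/3$ & $0.439$ & $1/3$ & $1/6$ & $0$\\
$\rho_r$ & -- & $1/6$ & $0.187$ & $1/6$ & $1/6$ & $1/6$\\
$r^{\alpha_r}$ & $1$ & $1.5875$ & $1.6198$ & $1.5875$ & $1.3077$ & --\\
$2^{H(\rho_r)}$ & -- & $1.5692$ & $1.6191$ & $1.5692$ & $1.5692$ & $1.5692$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Case 1: $r\le5$ and the segment has at most $\alpha_r\ell$ deviations.}
For each block, record its number of deviations and a list of $r$ machines of $Z$ that contains all its labels, with repetitions allowed. There are at most $(s+1)^{(r+1)B}\le(s+1)^{6B}$ such records. Then record, for each deviation, a position of its label in the list of its block. This can be done in at most $r^{\alpha_r\ell}\le\lambda^\ell$ ways. These data give the sequence of labels, so they determine the segment by Lemma~\ref{lem:codes}(c).

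\paragraph{Case 2: $r=6$, or the segment has more than $\alpha_r\ell$ deviations.}
Here $r\ge2$, and the segment has at most $(1-\alpha_r)\ell$ equilibrium edges. A deviation sends a job home and creates no guest, while an equilibrium edge creates at most one. The last block contains at least $r$ distinct labels. So one of these machines, say $i$, receives at most $\rho_r\ell$ guests along the segment.

Let $h$ be the upper end of a deviation with label $i$ in the last block. It is $i$-critical. Record:
\begin{itemize}
\item the machine $i$ (at most $s+1$ choices);
\item the depth of $h$ (at most $B$ choices);
\item the guests received by $i$ between the first node of the segment and $h$ (at most $2^{H(\rho_r)\ell}\le\lambda^\ell$ choices).
\end{itemize}
Together with the first node, these data give $S_i(h)$. By Lemma~\ref{lem:codes}(a) they determine $h$, and hence the path to $h$. At most $B$ edges of the segment remain, and each node of $\T$ has at most two children. So this case contributes at most $(s+1)B\,2^B\lambda^\ell\le(s+1)^{6B}\lambda^\ell$ segments.

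Adding the two cases proves \eqref{eq:segment}.
\qed
\end{proof}

On two machines, each job can be a guest of only one machine. This gives a better count.

\begin{lemma}\label{lem:two}
If $m=2$, then $C+1\le(s+1)2^{s/2}$.
\end{lemma}
\begin{proof}
By symmetry, assume that $u\le s/2$ jobs have home $2$. Only these jobs can be guests of machine $1$, and a node can be $1$-critical only when one of them is to move. When the $t$-th of them is to move, $S_1(h)$ has at most $2^{t-1}$ possible values. By Lemma~\ref{lem:codes}(a), there are at most $2^u-1$ nodes that are $1$-critical.

Now take a $2$-critical node $h$. Let $h_0$ be the lower end of the last deviation with label $1$ on the path from the root to $h$, or the root if there is no such deviation. There are at most $2^u$ choices for $h_0$. The path from $h_0$ to $h$ has between $0$ and $s-1$ deviations, all with label $2$. By repeated use of Lemma~\ref{lem:codes}(b), this number and $h_0$ determine $h$. Hence $C\le2^u-1+s2^u$.
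\qed
\end{proof}

\begin{theorem}\label{thm:main}
For $n$ players with $k$-lookahead on $m$ unrelated machines, and for every way of breaking ties,
\[
\SPoA=O\big(1.62^k\min\{m,n\}\big),
\]
with an absolute hidden constant. For $m=2$, $\SPoA\le2(k+1)(k+2)2^{(k+1)/2}$.

For perfectly rational players, $\SPoA=O(1.62^n)$ on any number of machines, and $\SPoA\le2(n+1)2^{n/2}$ on two machines.
\end{theorem}
\begin{proof}
The initial load and the SPE fixed above were arbitrary. By Lemmas~\ref{lem:cover} and~\ref{lem:count}, every sequence $J$ of at most $s$ jobs therefore satisfies
\[
\Delta L(J)\le\Gamma_s\,P(J),\qquad\text{where }\Gamma_s=1+64\,(s+1)^{36\lceil\sqrt s\rceil+7}\lambda^s.
\]
For $m=2$, Lemma~\ref{lem:two} lets us take $\Gamma_s=(s+1)2^{s/2}$ instead.

Each window has at most $k+1$ jobs, and each job lies in at most $k+1$ windows. By \eqref{eq:windows} and \eqref{eq:opt},
\[
\nrm{\D(n)}\le(k+1)\,\Gamma_{k+1}\,P(N)\le(k+1)\,\Gamma_{k+1}\min\{m,n\}\cdot OPT(N).
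\]
For perfectly rational players, the makespan is at most $\Delta L(N)\le\Gamma_n\min\{m,n\}\cdot OPT(N)$.

Since $\lambda<1.62$ and $(s+1)^{O(\sqrt s)}$ grows subexponentially, we have $s\,\Gamma_s=O(1.62^s)$. This proves the two general bounds. Substituting the two-machine value of $\Gamma_s$ proves the other two.
\qed
\end{proof}

\section{A lower bound for players with k-lookahead}\label{sec:lower}

This section shows that Theorem~\ref{thm:main} cannot be made subexponential in $k$ under worst-case tie-breaking. By Lemma~\ref{lem:repeat}, it suffices to work with perfectly rational jobs on two machines. We do not optimize the constant.

\paragraph{Additional notation.}
A \emph{light job} of size $a$ is $(a,0)$ or $(0,a)$, where $a$ is a positive integer. It either stays home, where its time is $0$, or \emph{moves} to the other machine. Fix $q\ge1$ and let
\[
R=(2^{q-1},0),\,(0,2^{q-1}),\,\dots,\,(2,0),\,(0,2),\,(1,0),\,(0,1),\,(1,1).
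\]
A sequence is \emph{admissible} if it consists of any number of light jobs followed by $R$. For a given sequence, we write $(x,y)\Rightarrow(x',y')$ if some SPE leads from initial loads $(x,y)$ to final loads $(x',y')$. This relation is invariant under adding a constant to all four numbers, so we allow negative loads.

To show that a play arises from an SPE, it is enough to check each job along it: its other choice must lead to a subgame with some SPE in which the job pays at least as much. These subgames are disjoint, so their equilibria can be chosen independently. No argument below uses the order of the two light jobs of equal size in $R$. All statements therefore also hold with the machines exchanged.

\begin{lemma}\label{lem:tail}
For every admissible sequence and every integer $1\le g\le2^q$:
\begin{itemize}
\item[(a)] $(-g,0)\Rightarrow(0,0)$;
\item[(b)] $(-g,0)\Rightarrow(-g/2,0)$ if $g\ge2$ is a power of two;
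\item[(c)] $(-1,-1)\Rightarrow(-1,0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) First consider $R$ alone. Move the jobs $(2^i,0)$ given by the binary expansion of $g-1$, keep the other light jobs home, and put the last job on machine $1$. Every job pays $0$. Switching to machine $2$ costs at least $0$. A job $(2^i,0)$ that stays home finds machine $1$ at load at least $-2^i$, so its switch also costs at least $0$.

Now use induction on the number of jobs before $R$, for all $g$ simultaneously. The first job stays home and pays $0$. If it moves, then either its machine reaches load at least $0$ at once, or the loads become $(-g',0)$ with $1\le g'<g$. In the latter case the induction hypothesis gives an SPE in which it pays $0$.

(b) Move the jobs $(a,0)$ of $R$ with $a<g/2$, keep all other light jobs home, and put the last job on machine $1$. The final loads are $(-g/2,0)$, so no job on machine $1$ gains by switching.

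A job $(a,0)$ on machine $2$ pays $0$, and at its turn machine $1$ has load $-g$. If $a\ge g$, moving costs at least $0$. If $a<g$ and the job precedes $R$, part (a) gives an SPE in which moving costs $0$. The only remaining job is $(g/2,0)$ in $R$. If it moves, let all later jobs choose machine $1$, which then ends at load $0$. This is an equilibrium play, because machine $2$ already has load $0$.

(c) Keep all light jobs home and put the last job on machine $2$. Every job pays at most $0$, and every switch raises the chosen machine to at least $0$.
\qed
\end{proof}

\begin{lemma}\label{lem:gadget}
There is an admissible sequence of $38q-27$ jobs for which $(0,0)\Rightarrow(2^q,2^q)$.
\end{lemma}
\begin{proof}
Call a pair $(x,y)\in[2^q]^2$ \emph{good} for a sequence if $(-x,-y)\Rightarrow(0,0)$. We must make $(2^q,2^q)$ good. Call a subset of $\{v,2v,3v,\dots\}^2$ \emph{$v$-closed} if it is closed under decreasing coordinates within this grid. We start with $R$ and repeatedly add jobs at the front, using two rules.

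\emph{Keep rule.} A $v$-closed set of good pairs remains good after we prepend a light job whose size is a multiple of $v$. Indeed, the job can stay home and pay $0$. If it moves, then either its machine reaches load at least $0$, or the loads correspond to another pair in the set, and some SPE again makes it pay $0$.

\emph{Finish rule.} Let $(x,y)\in[2^q]^2$, and suppose that $(-x,-y)\Rightarrow(x',0)$ for some $x'$. Then $(x,y)$ is good after we prepend $(x,0)$. Indeed, in the assumed SPE the new job pays $0$ at home. If it moves, the loads become $(0,-y)$, and $(0,-y)\Rightarrow(0,0)$ by Lemma~\ref{lem:tail}(a). So it may move.

\paragraph{Step 1: making $\{1,2\}^2$ good with $8$ jobs.}
We treat the pairs in the order below. The pairs already treated always form a $1$-closed set, so they stay good.
\begin{itemize}
\item For $(1,1)$, use Lemma~\ref{lem:tail}(c) and the finish rule. This takes one job.
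\item For $(2,1)$, prepend $(1,0)$. From loads $(-2,-1)$ it moves, and Lemma~\ref{lem:tail}(c) leads to $(-1,0)$. It pays $-1$, and at home it would pay at least $-1$. Now apply the finish rule. This takes two jobs, as does the symmetric pair $(1,2)$.
\item For $(2,2)$, prepend the two jobs $(1,0),(0,1)$, which play in this order. From $(-2,-2)$ both move, and Lemma~\ref{lem:tail}(c) leads to $(-1,0)$. The second job pays $0$, and it can be made to pay $0$ at home because $(1,2)$ is good. The first job pays $-1$. It can be made to pay $-1$ at home, because $(1,1)$ is good for the jobs after it and hence $(-2,-2)\Rightarrow(-1,-1)$. Now apply the finish rule. This takes three jobs.
\end{itemize}

\paragraph{Step 2: doubling with $36$ jobs.}
Suppose that $\{v,2v\}^2$ is good, where $v$ is a power of two with $4v\le2^q$. We treat the other twelve pairs of $\{v,2v,3v,4v\}^2$ in nondecreasing order of $x+y$. The pairs obtained so far always form a $v$-closed set, and all new sizes are multiples of $v$. So the keep rule applies throughout.

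Let $(x,y)$ be the next pair, and assume by symmetry that $x\ge3v$. Then $(2v,y)$ is already good, and so is $(x-v,y-v)$ unless $y=v$. Prepend the two jobs $(x-2v,0),(0,y)$, which play in this order. From $(-x,-y)$ let both move. The loads become $(-2v,0)$, and Lemma~\ref{lem:tail}(b) leads to $(-v,0)$. We check the two jobs.
\begin{itemize}
\item The second job pays $0$. Staying home leaves loads $(-2v,-y)$, from which some SPE makes it pay $0$.
\item The first job pays $-v$. Staying home leaves loads $(-x,-y)$. If $y=v$, it then pays at least $-v$. Otherwise $(x-v,y-v)$ is good for the jobs after it, so $(-x,-y)\Rightarrow(-v,-v)$, and it pays $-v$ in this SPE.
\end{itemize}
Thus $(-x,-y)\Rightarrow(-v,0)$, and the finish rule makes $(x,y)$ good with a third job. After all twelve pairs have been treated, $\{2v,4v\}^2$ is good.

Apply Step 2 for $v=1,2,\dots,2^{q-2}$, that is, $q-1$ times. The resulting sequence has $(2q+1)+8+36(q-1)=38q-27$ jobs, and $(2^q,2^q)$ is good for it.
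\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For players with $k$-lookahead on $m\ge2$ unrelated machines, with worst-case tie-breaking and unrestricted $n$, $\SPoA\ge m\,2^{\lfloor k/38\rfloor}$.
\end{theorem}
\begin{proof}
If $k<38$, apply Lemma~\ref{lem:repeat} to the single job $(1,1)$. Otherwise apply it to the sequence of Lemma~\ref{lem:gadget} with $q=\lfloor k/38\rfloor$.
\qed
\end{proof}

The sequence $J$ of Lemma~\ref{lem:gadget} has $P(J)=1$ and $\Delta L(J)\ge2^q$. For large $q$, and with ties broken as above, it violates the two-machine estimate $\Delta L(J)\le(|J|-1)P(J)$ used in the proof of Theorem~2 of \citet{ChenXu}.

\section{Conclusion}\label{sec:conclusion}

Under worst-case tie-breaking and with any number of jobs, the SPoA of $k$-lookahead scheduling on $m\ge2$ unrelated machines lies between $m\,2^{\lfloor k/38\rfloor}$ and $O(m\cdot1.62^k)$. The base is below $2$ because the subgames that justify a bad equilibrium share their processing times, so only a limited number of them can account for different ranges of load.

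The exact base remains open, as does the question whether it depends on the number of machines. Our upper bounds also hold for games without ties, and it would be interesting to know how much smaller the SPoA is for those games.

\begin{thebibliography}{9}

\bibitem[Aspnes et al.(1997)]{AAFPW}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts.
On-line routing of virtual circuits with applications to load balancing and machine scheduling.
\emph{Journal of the ACM}, 44(3):486--504, 1997.

\bibitem[Bil\`o et al.(2015)]{BFMM}
V.~Bil\`o, M.~Flammini, G.~Monaco, and L.~Moscardelli.
Some anomalies of farsighted strategic behavior.
\emph{Theory of Computing Systems}, 56(1):156--180, 2015.

\bibitem[Chen et al.(2020)]{CGMMP}
C.~Chen, P.~Giessler, A.~Mamageishvili, M.~Mihal\'ak, and P.~Penna.
Sequential solutions in machine scheduling games.
In \emph{Proc.\ WINE}, 2020. Preprint arXiv:1611.04159.

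\bibitem[Chen and Xu(2020)]{ChenXu}
C.~Chen and Y.~Xu.
The curse of rationality in sequential scheduling games.
arXiv:2009.03634, 2020.

\bibitem[Groenland and Sch\"afer(2018)]{GS}
C.~Groenland and G.~Sch\"afer.
The curse of ties in congestion games with limited lookahead.
arXiv:1804.07107, 2018.

\bibitem[Hassin and Yovel(2015)]{HY}
R.~Hassin and U.~Yovel.
Sequential scheduling on identical machines.
\emph{Operations Research Letters}, 43(5):530--533, 2015.

\bibitem[Mirrokni et al.(2012)]{MTV}
V.~Mirrokni, N.~Thain, and A.~Vetta.
On the implications of lookahead search in game playing.
arXiv:1202.4134, 2012.

\bibitem[Paes Leme et al.(2012)]{PST}
R.~Paes Leme, V.~Syrgkanis, and \'E.~Tardos.
The curse of simultaneity.
In \emph{Proc.\ ITCS}, pages 60--67, 2012.

\end{thebibliography}

\end{document}
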